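# The Computational Cost of Offline Evaluation When Episodes Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed learning algorithm often serves several users at once, so what it sees in one episode can change how it acts in another that is still running. Per-episode rejection sampling evaluates a learning algorithm from logged data without a state representation, but it rolls the algorithm back one episode at a time. We determine how far such evaluation extends when episodes overlap. The cost is governed by the algorithm's *width* $b$, the number of bits that its open episodes are still waiting to receive. Assuming a known logging policy, bounded likelihood ratios, and episodes that interact only through the algorithm, we give an exactly unbiased evaluator. It uses polynomially many logged episodes, and its expected number of calls to the algorithm is $2^b$ times a polynomial. We prove that $\Omega(2^b)$ black-box calls are necessary in the worst case, however large the dataset. Finally, under the learning-with-errors assumption, access to the source code does not permit polynomial-time evaluation, even with two actions, one-step episodes and uniform logging.

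## 1 Introduction

Before deploying a learning algorithm in a classroom or a clinic, one would like to know how it will behave as it learns. Mandel et al. (2016) showed how to answer this question from logged data. Their per-episode rejection sampler (PERS) feeds a logged episode to the algorithm, and then either keeps it or restores the algorithm's earlier state. If $M$ bounds the likelihood ratio of an episode, about $MT$ logged episodes yield $T$ simulated ones, and holding $M$ fixed makes the estimates unbiased. The size of the observation space plays no role.

This procedure assumes that each episode ends before the next begins. In an educational game or a health program, many users are active together, and they share a model or a budget. Rejecting one user's episode then changes what the algorithm would have done for the others, which voids their acceptance tests. One can treat the entire run as a single episode, but its acceptance probability is $M^{-T}$.

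In this paper we determine the worst-case price of overlap, up to polynomial factors. We first construct a branching evaluator, which guesses the information that open episodes will later receive. Its computation is exponential only in the number of guessed bits outstanding at one time. Its data requirement is polynomial, because all branches can share a small dataset. The algorithm may interleave episodes adaptively.

We then show that the exponential factor cannot be improved. Under uniform logging, algorithms with $w$ simultaneous episodes can be evaluated with $M^w$ times polynomially many calls, and some require more than $M^w/4$. An exponential bound persists even if the evaluator can run live pilots at half the scale. Lastly, we give an explicit efficient algorithm that can be evaluated from polynomially much data, but not in polynomial time unless a standard lattice assumption fails. Table 1 summarizes the results.

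| Evaluator | Allows overlap | Logged episodes | Calls to the algorithm |
|---|---|---|---|
| PERS | × | $MT$ | $MTH$ |
| PERS on the whole run | ✓ | $M^TT$ | $M^T\cdot\mathrm{poly}$ |
| Branching (Theorem 4.1) | ✓ | $M^2T(B+1)\log^2(2T)$ | $2^b\cdot\mathrm{poly}$ |
| Any black-box evaluator (Theorem 5.1) | ✓ | any number | $\Omega(2^b)$ in the worst case |

Table 1: Orders of cost at constant accuracy. Here $H$ is the horizon, and the width $b$ and volume $B$ are defined in Section 2.

## 2 Background and Setting

An episode is a sequence $e=(o_0,a_0,o_1,\dots,a_{l-1},o_l)$ with $l\le H$. Observations include the reward and signal the end of the episode. The action set $\mathcal A$ and the observation set are finite, but none of our upper bounds depends on the size of the latter. The law of an observation may depend on the whole past of its own episode, and on nothing else.

For an episode or a prefix $e$, let $P(e)$ be the product of its observation probabilities, which are unknown. Let $\pi(e)$ be the product of its action probabilities under a policy $\pi$. The dataset $D$ consists of $N$ independent episodes from a known logging policy $\pi_e$ of full support.

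An algorithm $\mathbb A$ draws a seed from a finite set and then makes a sequence of moves. Each move is a function of the *global history* $G$, which records the seed, the earlier moves and their results. To measure the information that reaches open episodes, we route it through write-once registers. There are four moves.

- **Create** a register with $k\ge2$ possible values. It holds $\log_2k$ bits and is *pending* until written.
- **Start** the next episode $i$ and receive its first observation. This move fixes a policy $\pi_i(a\mid h,g)$, where $h$ is the episode's own history and $g$ lists the values of the registers created so far.
- **Write** a value into a pending register.
- **Step** an open episode $i$, drawing an action from $\pi_i(\cdot\mid h,g)$ and receiving the next observation. This is permitted only if, given the written entries of $g$, that distribution does not depend on the pending entries.

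The run ends when $T$ episodes have finished and all registers are written. The evaluator is told three bounds:

- the *width* $b$, on the number of bits pending at any one time;
- the *volume* $B\ge b$, on the number of bits created in the whole run;
- the *ratio* $M\ge1$, such that $\pi_i(e\mid g)\le M\pi_e(e)$ for all $i,e,g$.

These bounds and the rule for Step must hold whatever actions and observations are returned.

Registers do not restrict the algorithm, since it can pass every action through one (Section 7). An algorithm that runs one episode at a time needs none, because $\pi_i$ can depend on everything that happened before episode $i$. The setting of PERS is thus $b=B=0$.

A *call* returns the next move of $\mathbb A$ at a global history, or the value of one of its policies at an argument. The evaluator may supply any history, including a fabricated one, so calls subsume rollback. Let $P_{\mathcal E}$ and $\mathbb E_{\mathcal E}$ refer to an online run in the true environment. For a statistic $f(G)\in[0,1]$ of the completed run, we want an estimate with three properties.

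1. *Unbiasedness given finite data.* Its mean over the dataset and the evaluator's randomness is $\mathbb E_{\mathcal E}[f]$.
2. *Sample efficiency.* Its variance is small for a moderate $N$.
3. *Computational efficiency.* It needs few calls.

Our lower bounds also apply to biased evaluators.

## 3 Related work

Replay by rejection was developed for contextual bandits by Li et al. (2011) and Dudík et al. (2012), and for reinforcement learning by Mandel et al. (2016). The state-based evaluators in the last paper need no rollback, but they require states to recur. Tang et al. (2022) extend that approach through learned latent states. These evaluators are formulated for one episode at a time. Concurrent learning has been studied online (Silver et al. 2013; Guo and Brunskill 2015), but we know of no published bounds on the computation needed to evaluate it offline.

Mate et al. (2023) evaluate policies that allocate a resource jointly across a cohort. They observe that importance weighting can have variance exponential in the cohort size, and they reduce variance by reshuffling a trial of the policies being compared. We instead use logs from a separate randomized policy. Sabato and Hess (2016) show that emulating a pool-based algorithm on a stream can require exponentially many observations. Their emulator must make irrevocable selections. Ours can revisit the data, and its obstacle is computational.

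Several of our tools come from other fields. Guessing a message and checking it afterwards is the simulation method of Goldreich, Micali, and Wigderson (1991). Rewinding is a well-known obstacle for concurrent zero knowledge (Dwork, Naor, and Sahai 2004), and our black-box bound adapts the random-function verifier of Goldreich and Krawczyk (1996). Cloning successful runs follows Aldous and Vazirani (1994). Lemma 2 is a version of the level-$d$ inequality for global functions (Keevash et al. 2024; Keller, Lifshitz, and Marcus 2023), proved by their method. What is new there is that replay satisfies its hypothesis. The binary expansion in Section 6 is the gadget of Micciancio and Peikert (2012), used much as in the attack on concurrent signing sessions by Benhamouda et al. (2021).

## 4 Branching Evaluator

If the future register values were known, each episode would follow an ordinary policy, and PERS could select a logged episode for it at the moment it starts. Our evaluator guesses those values and does exactly this. It keeps the selected episode as a hidden *script*, which it reveals one step at a time.

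When the algorithm writes a register, the guess is checked. A run with a wrong guess is deleted, and a run with a right guess is cloned to compensate. We call each partial run a *particle*. Its state consists of its global history, guesses and scripts.

**Algorithm 1** Branching Evaluator

```
Input: dataset D, algorithm 𝔸, π_e, M, statistic f, integers r, n, R
Split D into packets X[i,j] of r episodes, for i = 1..T, j = 1..n
Make R root particles with independent seeds
while some particle is unfinished do
    Call 𝔸 for that particle's next move
    Create: guess the register's value uniformly
    Start i: let g list the written values and the guesses
        Pick j uniformly and scan X[i,j], accepting
            each e with probability π_i(e|g) / (M π_e(e))
        if none is accepted then delete the particle
        else take the first as script i and reveal its first observation
    Step i: reveal the next action and observation of script i
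    Write to a register with k values:
        if the value equals the guess then replace the particle by k copies
        else delete the particle
φ = (1 − (1 − 1/M)^r)^T
return (sum of f(G) over finished particles) / (Rφ)
```

Each particle makes its own random choices, but all particles share the packets. Fresh data for every particle would cost a factor $2^b$ in $N$. The main content of the next theorem is that this is unnecessary.

**Theorem 4.1.** *Let $\mathbb A$ have width $b$, volume $B$ and ratio $M$, and let $0<\varepsilon\le1$. There are choices of $r,n,R$ for which Algorithm 1 uses*

$$N=O\!\left(M^2T(B+1)\log^2(2T)/\varepsilon^2\right)$$

*logged episodes and an expected number of calls*

$$O\!\left(2^b(B+1)\big(MTH\log(2T)+B\big)/\varepsilon^2\right),$$

*and has the following guarantees in every environment.*

*(a) For every statistic $f$ with values in $[0,1]$, its output has mean exactly $\mathbb E_{\mathcal E}[f]$ and variance at most $\varepsilon^2$.*

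*(b) The history of a uniformly chosen finished particle (or a failure symbol, if there is none) is within $\varepsilon$ of $P_{\mathcal E}$ in total variation.*

*Both guarantees are over the dataset and the evaluator's randomness.*

**Proof Sketch.** Cloning cancels the probability of a correct guess, which gives unbiasedness. For the variance, consider the expected number of finished descendants of a root as a function of one packet per episode. This function is at most $2^B$, and its conditional mean given any $s$ packets is at most $r^s$. These two facts make its average over $n=O((B+1)r/\varepsilon^2)$ packets per episode concentrate. Counting pairs of related particles then gives the factor $2^b$. The full proof is in Appendices A and B.

## 5 A Lower Bound for Black-Box Evaluators

One might hope to replace branching by a better search, a larger dataset, or a better way of collecting data. To address all three, we give the evaluator unlimited computation and allow it to run a *pilot of size $v$*. This means that it may start live episodes and choose their actions, with at most $v$ of them open at once. Purely offline evaluation is the case $v=0$.

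**Theorem 5.1.** *Fix $|\mathcal A|\ge2$, $H\ge1$, integers $0\le v<w$, and any $N$. Let logging be uniform, and put $M=|\mathcal A|^H$. Over a sufficiently large finite observation set, consider any evaluator that uses at most $N$ logged or live episodes, a pilot of size $v$, and at most $M^{w-v}/4$ calls.*

*Then there are an environment and a deterministic algorithm on which, with probability greater than $1/3$, it misestimates the expected reward of the last episode by more than $1/3$. Rewards are in $\{0,1\}$. The algorithm runs $T=w+1$ episodes, at most $w$ at once, and has $b=B=w\log_2M$.*

**Proof Sketch.** The algorithm chooses the actions of $w$ episodes by applying a random function to their first observations. Its behavior in the last episode depends on whether all $w$ final observations pass a test. To see the test pass, the evaluator must find $w$ episodes whose actions match the function's output. Each new attempt succeeds with probability at most $M^{-(w-v)}$, apart from a negligible chance of repeated or guessed observations. See Appendix C.

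For $v=0$ the bound is $2^b/4$. Conversely, take $\varepsilon=1/10$ in Theorem 4.1 and stop at ten times the bound on the expected number of calls. By the inequalities of Chebyshev and Markov, the error is at most $1/3$ with probability at least $0.8$. The bounds therefore match up to polynomial factors. With two actions, $H=1$, $T=b+1$ and $B=b$, the worst-case number of calls is between $2^b/4$ and $O(2^bb^2\log(2b))$.

## 6 Hardness Given the Source Code

In practice one can inspect the algorithm, whereas Theorem 5.1 relies on a random function hidden inside it. We next give an algorithm that has no secrets.

For a dimension $\kappa$, fix a prime $p\in[\kappa^4,2\kappa^4]$. A *learning-with-errors* (LWE) sample is a pair $(u,\langle u,s\rangle+\xi)\in\mathbb Z_p^\kappa\times\mathbb Z_p$. The secret $s$ is uniform and common to all samples. Each sample has a fresh uniform $u$ and a fresh error $\xi$, obtained by rounding a centered Gaussian of standard deviation $\kappa$.

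The LWE assumption says that no randomized polynomial-time procedure distinguishes such samples from uniform pairs with non-negligible advantage. Regev (2009) derived it from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

**Theorem 6.1.** *For all large $\kappa$ there is an explicit deterministic algorithm $\mathbb A_\kappa$, running in time $\mathrm{poly}(\kappa)$, with two actions, $T=O(\kappa\log^2\kappa)$ one-step episodes, and $b=B=\Theta(\kappa\log\kappa)$, for which the following holds.*

*Suppose an evaluator is given its code and uniformly logged episodes, runs in time $t$, and in every environment estimates the expected reward of the last episode within $1/3$ with probability at least $2/3$. Then LWE samples can be distinguished from uniform pairs with advantage $1/3$ in time $t\cdot\mathrm{poly}(\kappa)$.*

**Proof Sketch.** Each logged episode encodes one ordinary LWE sample. An algorithm that sees many first observations before acting can choose its actions so that the vectors in these samples sum to zero. It can then recognize the environment. See Appendix C.

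Under the LWE assumption, $t$ is therefore not polynomial. If distinguishing takes time $2^{\Omega(\kappa)}$, then $t\ge2^{\Omega(b/\log b)}$. Here $M=2$, so by Theorem 4.1 a dataset of polynomial size does contain the answer.

## 7 Examples

**Arbitrary concurrent algorithms** Suppose an algorithm keeps at most $w$ episodes open and is otherwise unrestricted. Put its randomness in the seed. Just before each episode starts, create $H$ registers with $|\mathcal A|$ values each. Write each chosen action just before its step, and fill any unused registers when the episode ends.

Under uniform logging this gives $M=|\mathcal A|^H$, $b=w\log_2M$ and $B=T\log_2M$. By Theorems 4.1 and 5.1, for $T>w$ the worst-case number of calls at constant accuracy is

$$|\mathcal A|^{Hw},\quad\text{up to a factor polynomial in }M\text{ and }T.$$

The exponent does not grow with $T$, even if the overlaps link all episodes into one chain.

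**Budgeted allocation** The width can be small even when many episodes are open. Suppose $T$ users are followed for $H$ rounds. In each round the algorithm treats a fixed number of users with the highest scores, breaking ties by user number. A score is an integer in $\{1,\dots,L\}$ computed from the user's own history.

One register per round can hold the cutoff score and user number, so $b=B=H\log_2(LT)$. For fixed $H$ and uniform logging, Theorem 4.1 evaluates any $[0,1]$-valued statistic of the whole cohort with polynomially many calls. It needs only $O(T\log(2LT)\log^2(2T)/\varepsilon^2)$ logged users.

## 8 Conclusion

Representation-agnostic evaluation extends to overlapping episodes with exact unbiasedness and polynomial data. Its worst-case black-box cost is $2^b$ up to polynomial factors, and under LWE no evaluator runs in polynomial time for all efficient algorithms. An algorithm meant to be validated offline can avoid this cost by limiting the information it sends to episodes in progress.

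Some gaps remain. Our data bound exceeds that of PERS by a factor of order $M(B+1)\log^2(2T)$, and we do not claim that this factor is necessary. Our estimates are exactly unbiased, but the sampled history is only approximately correct. The hard algorithms are also constructed for the purpose, and it remains open whether common concurrent learners are hard to evaluate.

# Appendix

## A Averaging over Packets

Let $X=(X_1,X_2,\dots)$ be finitely many independent variables with finite supports. Let $E_i$ average over $X_i$, and put $\Delta_S=\prod_{i\in S}(I-E_i)$. Every function has the orthogonal decomposition $F=\sum_SF^S$, where $F^S=\Delta_S\mathbb E[F\mid X_S]$. Write $F^{=d}=\sum_{|S|=d}F^S$. Let $\Delta_{S,x}F$ be $\Delta_SF$ with $X_S$ fixed at $x$.

We use one outside result, Gaussian hypercontractivity (Nelson 1973): a polynomial $Z$ of degree $d$ in independent standard Gaussians satisfies $\|Z\|_q\le(q-1)^{d/2}\|Z\|_2$ for $q\ge2$.

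**Lemma 1.** *Let $q\ge2$ be even, let $\Phi=F^{=d}$, and put $\theta_S=(2q)^{|S|}(2\sqrt q)^{d-|S|}$. Then*

$$\|\Phi\|_q\le5^d\max_{|S|\le d,\;x}\theta_S\|\Delta_{S,x}\Phi\|_2 .$$

*Proof.* For real $a,y$,

$$(a+y)^q\le a^q+qa^{q-1}y+q^2a^{q-2}y^2+(2qy)^q. \tag{1}$$

Indeed, the binomial terms of order at least two sum to at most $q^2a^{q-2}y^2\sum_{j\ge2}1/j!$ when $|y|\le|a|/q$. Otherwise they sum to at most $((q+1)|y|)^q$.

Take an orthonormal basis $(\psi_j)$ of the mean-zero functions of one variable, and independent standard Gaussians $z_j$. For a function $u$ of that variable, define

$$\Gamma u=\mathbb Eu+2\sum_j\langle u,\psi_j\rangle z_j.$$

If $u$ has mean $a$ and variance $\tau^2$, then $\mathbb E(\Gamma u)^q\ge a^q+2q(q-1)a^{q-2}\tau^2$. Taking expectations in (1) with $y=u-a$ therefore gives

$$\|u\|_q^q\le\|\Gamma u\|_q^q+\|2q(u-\mathbb Eu)\|_q^q .$$

Apply this to each coordinate in turn, holding the others fixed and using separate Gaussians for each. The result is

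$$\|\Phi\|_q^q\le\sum_{|S|\le d}\big\|(2q)^{|S|}\Delta_S\Gamma_{S^c}\Phi\big\|_q^q .$$

For fixed $X_S=x$, the function inside the norm is a Gaussian polynomial of degree $d-|S|$. Its 2-norm is $(2q)^{|S|}2^{d-|S|}\|\Delta_{S,x}\Phi\|_2$. Let $K$ be the maximum in the statement. By hypercontractivity,

$$\|\Phi\|_q^q\le\sum_S\mathbb E_x\big(\theta_S\|\Delta_{S,x}\Phi\|_2\big)^q\le K^{q-2}\sum_S\theta_S^2\|\Delta_S\Phi\|_2^2 .$$

Since $\Delta_S\Phi=\sum_{U\supseteq S,\,|U|=d}F^U$, the last sum equals $(4q^2+4q)^d\|\Phi\|_2^2$. The lemma follows from $\|\Phi\|_2\le K$ and $4q^2+4q\le5^q$. □

Fix $r\ge1$ and $B\ge0$. Call $F$ *admissible* if

$$0\le F\le2^B\quad\text{and}\quad\mathbb E[F\mid X_J]\le r^{|J|}\ \text{ for every }J,\text{ including }J=\emptyset.$$

From now on, $q$ is the least even integer that is at least $\max(B,2)$, and $\Lambda=200qr$. For admissible $F$, Hölder's inequality gives

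$$\|F^{=d}\|_2^2=\langle F,F^{=d}\rangle\le\|F\|_{q/(q-1)}\|F^{=d}\|_q\le2(\mathbb EF)^{1-1/q}\|F^{=d}\|_q. \tag{2}$$

**Lemma 2.** *If $F$ is admissible, then $\|F^{=d}\|_q\le\Lambda^d$ for all $d\ge0$.*

*Proof.* We use induction on $d$, for all numbers of variables at once. The case $d=0$ says $\mathbb EF\le1$. Let $d\ge1$ and $\Phi=F^{=d}$, and let $(S,x)$ attain the maximum in Lemma 1.

If $S=\emptyset$, Lemma 1 and (2) give $\|\Phi\|_q^2\le(100q)^d\cdot2\|\Phi\|_q$. Hence $\|\Phi\|_q\le\Lambda^d$.

Otherwise let $s=|S|\ge1$. We have $\Delta_{S,x}\Phi=(\Delta_{S,x}F)^{=d-s}$ and

$$\Delta_{S,x}F=\sum_{U\subseteq S}(-1)^{s-|U|}\,\mathbb E[F\mid X_U=x_U,\ X_{S^c}].$$

The conditional expectation indexed by $U$, divided by $r^{|U|}$, is an admissible function of $X_{S^c}$. By induction and (2),

$$\|\Delta_{S,x}\Phi\|_2\le\sqrt2\,(1+r)^s\Lambda^{(d-s)/2}.$$

Lemma 1 now gives

$$\|\Phi\|_q\le\sqrt2\,\big(10q(1+r)\big)^s\big(10\sqrt{q\Lambda}\big)^{d-s}\le\sqrt2\,(\Lambda/10)^s\Lambda^{d-s}\le\Lambda^d.\qquad\square$$

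**Lemma 3.** *Let $F$ be admissible and $n\ge2\Lambda$. Draw $n$ independent copies of each variable, and let $\bar F$ be the average of $F$ over all ways of choosing one copy of each. Then*

$$\operatorname{Var}\bar F\le4\Lambda/n\qquad\text{and}\qquad\mathbb E\bar F^2\le4(\mathbb EF)^{1-1/q}.$$

*Proof.* Two independent uniform choices agree in each coordinate independently with probability $1/n$. If they agree exactly on $J$, the expected product of the two values of $F$ is $\sum_{S\subseteq J}\|F^S\|_2^2$. Therefore

$$\mathbb E\bar F^2=\sum_{d\ge0}n^{-d}\|F^{=d}\|_2^2 .$$

By (2) and Lemma 2, term $d$ is at most $2(\mathbb EF)^{1-1/q}(\Lambda/n)^d$. Summing over $d\ge1$ gives the first bound, and summing over $d\ge0$ gives the second. □

## B Guarantees for the Branching Evaluator

With $q$ and $\Lambda$ as above, set

$$r=\lceil M\ln(2T)\rceil,\qquad n=\lceil32\Lambda/\varepsilon^2\rceil,\qquad R=\lceil8(1+16B2^b)/\varepsilon^2\rceil .$$

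Then $N=Tnr$ has the stated order. Put $\delta=(1-1/M)^r\le1/(2T)$, so that $\varphi=(1-\delta)^T\ge1/2$.

Under a fixed policy $\pi_i(\cdot\mid\cdot,g)$, a logged episode equals $e$ and is accepted with probability $P(e)\pi_i(e\mid g)/M$. These probabilities sum to $1/M$. Averaged over the packet's contents, a scan thus returns $e$ with probability

$$(1-\delta)P(e)\pi_i(e\mid g). \tag{3}$$

**Lemma 4.** *Let $G$ be a partial or complete global history in which $t$ episodes have started. The expected number of descendants of one root that reach $G$ is $(1-\delta)^tP_{\mathcal E}(G)$.*

*Proof.* Each register written in $G$ contributes $1/k$ for a correct guess and $k$ for cloning. These factors cancel. Fix guesses for the pending registers, and let $g$ combine them with the written values.

Let $h_i$ be the part of episode $i$ recorded in $G$. By (3), script $i$ begins with $h_i$ with probability $(1-\delta)P(h_i)\pi_i(h_i\mid g)$. Different episode numbers use independent packets, so these factors multiply.

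By the rule for Step, $\pi_i(h_i\mid g)$ does not depend on the pending guesses, and it equals the product of the online action probabilities. Finally, $P_{\mathcal E}(G)$ is the probability of the seed times $\prod_{i\le t}P(h_i)\pi_i(h_i\mid g)$. □

Now fix a particle state $x$ with $t$ started episodes and $b_x$ pending bits. For packets $X=(X_i)_{i>t}$, define

$$F_x(X)=\sum_G\ \prod_{i>t}\rho_i(G,X_i). \tag{4}$$

The sum is over complete histories that extend the history of $x$ and agree with its guesses and scripts. The factor $\rho_i(G,X_i)$ is the probability that scanning $X_i$, with the policy and register values of $G$, returns the $i$th episode of $G$.

Registers created after $x$ contribute cancelling factors, as in Lemma 4. Those pending at $x$ contribute only their cloning factors. Given $D$, the expected number of finished descendants of $x$ is therefore

$$V(x)=2^{b_x}\bar F_x, \tag{5}$$

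where the average is over the packets $X[i,j]$ with $i>t$.

**Lemma 5.** *$F_x$ is admissible.*

*Proof.* The quantity $2^{b_x}F_x(X)$ is the expected number of finished descendants when each later episode $i$ uses packet $X_i$. The cloning factors along any line of descent multiply to at most $2^B$. There are thus at most $2^B$ finished descendants, and $F_x\le2^B$.

Now fix $X_J$. For $i\in J$, the factor $\rho_i(G,X_i)$ is at most one, and it vanishes unless the $i$th episode $e_i$ of $G$ belongs to $X_i$. This leaves at most $r^{|J|}$ choices of $(e_i)_{i\in J}$. By (3), each choice contributes to $\mathbb E[F_x\mid X_J]$ at most

$$\sum_G\ \prod_{i>t,\ i\notin J}P(e_i)\pi_i(e_i\mid g), \tag{6}$$

where $G$ ranges over the histories in (4) that contain the chosen episodes.

Consider the following continuation from $x$. Episodes already started follow their scripts, episodes in $J$ follow the chosen $e_i$, and all others run live. The algorithm writes its registers normally. By the rule for Step, each summand in (6) is the probability that this continuation produces $G$. Hence (6) is at most one. □

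**Proof of Theorem 4.1.** Let $Y_f$ be the sum of $f$ over the finished descendants of one root. Let $\hat f$ be the output of Algorithm 1.

*Mean.* Lemma 4 gives $\mathbb EY_f=\varphi\,\mathbb E_{\mathcal E}[f]$, so $\hat f$ is unbiased.

*Variance due to the data.* Take $x$ to be a root, insert the factor $f(G)$ in (4), and average over the seed. The resulting function $F$ is admissible by Lemma 5, and $\mathbb E[Y_f\mid D]=\bar F$. By Lemma 3,

$$\operatorname{Var}\mathbb E[Y_f\mid D]\le4\Lambda/n\le\varepsilon^2/8 .$$

*Variance due to branching.* Two distinct finished descendants of a root separate at the $j$th write of their common history, for some $j\le B$. Given $D$, let $m_j(x)$ be the expected number of copies in state $x$ produced at a $j$th write. Let $k_x$ be that write's cloning factor, so that $k_x2^{b_x}\le2^b$. Copies evolve independently given $D$, and hence

$$\mathbb E[Y_1(Y_1-1)\mid D]=\sum_j\sum_xm_j(x)(k_x-1)V(x)^2. \tag{7}$$

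If $x$ has $t$ started episodes, then $m_j(x)$ depends only on packets with $i\le t$, while $V(x)$ depends only on those with $i>t$. The two are therefore independent.

Put $\mu_x=\mathbb EV(x)$. By (5), Lemmas 3 and 5, and $b_x\le q$,

$$\mathbb EV(x)^2\le4\cdot4^{b_x}\big(2^{-b_x}\mu_x\big)^{1-1/q}\le8\cdot2^{b_x}(1+\mu_x).$$

An online run has at most one $j$th write, so Lemma 4 gives $\sum_x\mathbb Em_j(x)\le1$. Also $\sum_x\mu_x\,\mathbb Em_j(x)\le\mathbb EY_1\le1$. Taking expectations in (7) yields

$$\mathbb EY_f^2\le\mathbb EY_1^2\le1+16B2^b.$$

The roots are independent given $D$, so

$$\operatorname{Var}\hat f\le\varphi^{-2}\left(\frac{\varepsilon^2}8+\frac{1+16B2^b}R\right)\le\varepsilon^2 .$$

This proves (a).

*Sampled history.* Let $f$ indicate a set of complete histories, and let $Z$ be the output for the constant statistic $1$. Given the finished particles, the sampled history lies in the set with probability $\hat f/Z$, taken to be zero if $Z=0$. Since $0\le\hat f\le Z$, this differs from $\hat f$ by at most $|Z-1|$. By (a), $\mathbb E|Z-1|\le\varepsilon$, which proves (b).

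*Calls.* A run has at most $T(H+1)+2B$ moves. By Lemma 4, each root has in expectation at most one descendant making its $j$th move, and at most one attempting to start episode $i$. A scan takes at most $rH$ policy calls. The expected total is thus $O(R(THr+B))$. □

## C Lower Bound Proofs

**Proof of Theorem 5.1.** Let $\Omega$ be a set of size $m$, to be chosen large. Draw independent uniformly random functions

$$\sigma,\sigma':\Omega\times\mathcal A^H\to\Omega,\qquad\eta:\Omega^w\to(\mathcal A^H)^w.$$

*The instances.* Name two of the actions $0$ and $1$. Each episode has $H$ steps and begins with a uniform $x\in\Omega$. Intermediate observations are blank. After the action sequence $\mathbf a$, the final observation shows the tag $\sigma(x,\mathbf a)$. The reward is one if the first action was $1$, and zero otherwise.

For $\zeta\in\{\sigma,\sigma'\}$, algorithm $\mathbb A_\zeta$ creates $w$ registers with $M$ values each. It starts $w$ episodes, of which the $i$th will play the action sequence in register $i$. On seeing $\mathbf x=(x_1,\dots,x_w)$, it writes $\eta(\mathbf x)$ and finishes these episodes, receiving tags $\mathbf y$. It then tests whether

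$$y_i=\zeta(x_i,\eta(\mathbf x)_i)\quad\text{for every }i. \tag{8}$$

In the last episode it always plays $1$ if (8) holds, and always plays $0$ otherwise.

The value to be estimated is one for $\mathbb A_\sigma$. For $\mathbb A_{\sigma'}$, its mean over the random functions is at most $1/m$, so it exceeds $1/10$ with probability at most $10/m$. Suppose that on every instance the evaluator is within $1/3$ with probability at least $2/3$. Then its probabilities of outputting more than $1/2$ in the two cases differ by at least

$$1/3-10/m. \tag{9}$$

*A common experiment.* Any call can be answered from one query that takes $(\mathbf x,\mathbf y)$ and returns $\eta(\mathbf x)$ together with the truth value of (8). Give the evaluator $Q\le M^{w-v}/4$ such queries.

Consider a third experiment in which the truth value is always reported as false. Each real case agrees with it until some query satisfies (8). We bound the probability of that event in the third experiment.

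For $\zeta=\sigma'$, it is at most $Q/m$, since $\sigma'$ is independent of everything the evaluator sees. For $\zeta=\sigma$, first exclude two events.

1. An episode's first observation already occurred as an earlier first observation, or in the $\mathbf x$ of an earlier query. This has probability at most $N(N+Qw)/m$.
2. A query contains the correct tag for a pair $(x_i,\eta(\mathbf x)_i)$ that no finished episode has yet displayed. Such a tag is uniform given the evaluator's view and $\eta$, so this has probability at most $Qw/m$.

Outside these events, suppose a query $(\mathbf x,\mathbf y)$ satisfies (8). Each $x_i$ then belongs to a unique episode, which began before the *first* query involving $\mathbf x$ and eventually played $\eta(\mathbf x)_i$.

At the time of that first query, at most $v$ of these episodes were open. The others already had fixed action sequences. At most $M^v$ values of $\eta(\mathbf x)$ could therefore lead to success, even if $\mathbf x$ has repeated entries. At that time, $\eta(\mathbf x)$ was uniform over $M^w$ values. A union bound over the queried tuples gives probability at most $QM^{v-w}\le1/4$.

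The output probabilities in the two real cases thus differ by at most

$$\frac14+\frac{N(N+Qw)+Qw+Q}{m}.$$

For large $m$ this contradicts (9). □

**Proof of Theorem 6.1.** Let $\ell=\lceil\log_2p\rceil$, $b=\kappa\ell$ and $w=\lceil b\ln(100b)\rceil$. Let $\gamma_1,\dots,\gamma_b$ list the standard basis vectors of $\mathbb Z_p^\kappa$ multiplied by $1,2,\dots,2^{\ell-1}$. Binary expansion efficiently writes any vector as $\sum_ja_j\gamma_j$ with $a_j\in\{0,1\}$.

*The environments.* The first observation is a uniform pair $(j,u)\in\{1,\dots,b\}\times\mathbb Z_p^\kappa$, and we call $j$ the episode's type. Action $a\in\{0,1\}$ earns reward $a$ and reveals a value $y$. In environment $\mathcal E_s$,

$$y=\langle u+a\gamma_j,s\rangle+\xi,$$

with a fresh error $\xi$. In environment $\mathcal E_{\mathrm{unif}}$, the value $y$ is independent and uniform.

*The algorithm.* $\mathbb A_\kappa$ creates $b$ binary registers and starts $w$ episodes. An episode of type $j$ will play the bit in register $j$. If some type is absent, the algorithm writes zeros and plays $0$ throughout, including in episode $T=w+1$. This has probability at most $be^{-w/b}\le0.01$.

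Otherwise let $u_j$ be the vector in the first episode of type $j$. The algorithm writes bits $a_j$ such that

$$\sum_j(u_j+a_j\gamma_j)=0 .$$

It finishes the open episodes, and adds the values $y$ of the $b$ selected ones. In episode $T$ it plays $1$ exactly when this sum is within $p/200$ of zero modulo $p$.

In $\mathcal E_s$ the sum is congruent to a sum of $b$ independent centered errors, whose variance is at most $b(\kappa+1)^2=o(p^2)$. By Chebyshev's inequality, the expected last reward is at least $0.98$ for every $s$ once $\kappa$ is large. In $\mathcal E_{\mathrm{unif}}$ the sum is uniform, so the expected last reward is at most $0.02$.

*The reduction.* Given a challenge pair $(u',y)$, draw $j$ and $a$ uniformly. Form the episode with first observation $(j,u'-a\gamma_j)$, action and reward $a$, and final value $y$. The vector $u'-a\gamma_j$ is uniform and independent of $(j,a)$. LWE samples therefore become exactly the uniformly logged episodes of $\mathcal E_s$, and uniform pairs become those of $\mathcal E_{\mathrm{unif}}$.

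Run the evaluator on these episodes, generating them as they are read, and report "LWE" if its estimate exceeds $1/2$. This happens with probability at least $2/3$ on LWE samples and at most $1/3$ on uniform pairs. □
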